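\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E_n}
\newcommand{\Ec}{\widehat{\mathcal E}_n}
\newcommand{\CK}{\mathcal C_K}
\newcommand{\ok}{\overline\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\runin}[1]{\par\medskip\noindent\textit{#1}}
\title{Polar Bodies and Greedy Pruning Give Optimal Shallow ReLU
Approximation under Weighted Coefficient Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
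\begin{document}
\maketitle

\begin{abstract}
Yang and Shi showed that the wet part of a convex body governs the rate of
$L^q$ approximation by shallow ReLU networks under weighted coefficient
constraints. We give a short proof of their general upper bound and of their
classification theorems, with the same parameter ranges, logarithmic factors
and compression guarantees. Neurons are removed one at a time by a
deterministic rule, and the overlap of caps is controlled by slicing a polar
body. No cap covering, sampling of neurons or discrepancy theorem is needed.
The same estimates extend the classification from $C^2$ bodies to all convex
bodies, in the same range of $q$.
\end{abstract}

\noindent\textbf{Keywords:} Shallow networks; Network compression; Polar
bodies; Floating bodies.

\noindent\textbf{MSC codes:} 41A25, 41A46, 52A20.

\section{Introduction}

\subsection{Approximation by Shallow Networks}

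A convex combination of unit vectors in a Hilbert space is within $n^{-1/2}$
of a convex combination of $n$ of them. This is Maurey's lemma \cite{Pisier},
which Barron applied to neural networks \cite{Barron}. For ReLU neurons on a
bounded domain in $\R^d$ the rate improves to $n^{-\alpha}$, where
\[
 \alpha=\frac{d+3}{2d}.
\]
See \cite{SX} for $L^2$. In the uniform norm this rate comes from discrepancy
theory, through the work of Matou\v sek \cite{Mat} and Siegel \cite{Siegel}.

\subsection{Weights and the Shape of the Domain}

DeVore, Nowak, Parhi and Siegel \cite{DNPS} found that neurons active on small
caps can be given much larger coefficients without losing this rate. Yang and
Shi \cite{YS} studied the weights $h\theta^\eta$ on a general convex body $K$,
where $h$ is the height of the cap and $\theta$ its relative volume. Their
central result \cite[Theorem~3.1]{YS} bounds the $L^q$ error in terms of a
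growth exponent $\ok(K)$ of the wet part. They also determined the optimal
exponent for $C^2$ bodies up to a threshold $q=Q_d$, and for all finite
$q\ge2$ on positively curved bodies, planar bodies, and products of planar
bodies with polytopes. We know of no other proof of these results.

\subsection{Main Contributions}

\noindent\emph{A short proof of the general upper bound.}
Section~\ref{s:upper} proves \cite[Theorem~3.1]{YS} in full. Its only outside
inputs are John's ellipsoid theorem and Haussler's packing bound, applied to
halfspaces.

\noindent\emph{One argument for all the domains.}
The upper bounds on the special domains follow from the same proof after one
integral is estimated. The matching lower bound holds on every convex body.
This removes the case-by-case constructions of disjoint caps. It also shows
that $\ok(K)$ determines the optimal exponent of every convex body when
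$q\le Q_d$, which answers a question of \cite[Section~4]{YS} in that range.

Sections~\ref{s:setting} and~\ref{s:main} contain the definitions and the
theorems. Section~\ref{s:discussion} compares the method with earlier work and
Section~\ref{s:overview} outlines it. Upper bounds, lower bounds and special
domains occupy Sections~\ref{s:upper}, \ref{s:lower} and~\ref{s:refine}.

\section{Problem Formulation}\label{s:setting}

\subsection{Approximation and Compression Errors}

Fix a convex body $K\subset\R^d$, $d\ge2$, with support function $H_K$, and
fix $1\le q<\infty$ and $\eta\in\R$. Errors are measured in $L^q$ of
normalized volume. The problem is affinely invariant, so we assume $|K|=1$.
Put
\[
 \eps=\frac1q-\eta,\qquad b_q=1-\frac1q.
\]
An \emph{atom} is a function $\phi_z(x)=(\omega\cdot x-t)_+$ on $K$, where
$z=(\omega,t)$, $|\omega|=1$ and $-H_K(-\omega)\le t<H_K(\omega)$. Its cap
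$K\cap\{\omega\cdot x\ge t\}$ has height $h_z=H_K(\omega)-t$ and volume
$\theta_z$. The \emph{cost} of a finite sum $F=\sum_ic_i\phi_{z_i}$ is
$\sum_i|c_i|h_{z_i}\theta_{z_i}^\eta$. Let $\Sigma_n$ be the set of all
networks $\sum_{j\le n}a_j(\omega_j\cdot x+t_j)_+$ with unrestricted
parameters, and set
\[
 \En=\sup_{\operatorname{cost}F\le1}\ \inf_{S\in\Sigma_n}\|F-S\|_q,
 \qquad r_*(K,\eta,q)=\sup\{r\ge0:\En=O(n^{-r})\}.
\]
An \emph{$n$-term compression} of $F$ is a combination of at most $n$ of the
atoms $\phi_{z_i}$ whose cost does not exceed that of $F$. Restricting the
infimum to such $S$ defines $\Ec\ge\En$. All our upper bounds are proved for
$\Ec$, so they include the compression statement \cite[Remark~3.2]{YS}.

\subsection{Small Caps and Polar Bodies}

For $\tau>0$, let $W_K(\tau)$ be the volume of the \emph{wet part}, the union
of all caps of volume at most $\tau$. For $\tau\le1$ put
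\[
 \CK(\tau)=\frac{W_K(\tau)}\tau\in[1,1/\tau],\qquad
 \ok(K)=\limsup_{\tau\downarrow0}\frac{\log\CK(\tau)}{\log(1/\tau)}.
\]
We write $\kappa(K)$ if the limit exists.

We index caps by vectors. For $\xi\in\R^d$ and $x\in K$, let
\[
 \ell_\xi(x)=H_K(\xi)-\xi\cdot x,\quad
 C_\xi=\{x\in K:\ell_\xi(x)\le1\},\quad V(\xi)=|C_\xi|,\quad
 g_\xi=V(\xi)^{-\eta}(1-\ell_\xi)_+.
\]
If $z=(\omega,t)$ and $\xi=\omega/h_z$, then $C_\xi$ is the cap of $\phi_z$
and $g_\xi=\phi_z/(h_z\theta_z^\eta)$ has cost one. Every $\xi$ with
$V(\xi)<1$ arises in this way. Dilating about a zero of $\ell_\xi$ in $K$
gives
\begin{equation}\label{dilate}
 V(\xi)\le V(\xi/t)\le t^dV(\xi),\qquad t\ge1.
\end{equation}
For an interior point $x$ of a convex body $D$, define
\[
 (D-x)^\circ=\{\xi:\xi\cdot(y-x)\le1\text{ for all }y\in D\},
 \qquad s_D(x)=|(D-x)^\circ|.
\]
Clearly $s_D\le s_{D'}$ in the interior of $D'$ if $D'\subset D$. The reason
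for our indexing is the identity
\begin{equation}\label{polar}
 \{\xi:x\in C_\xi\}=(K-x)^\circ.
\end{equation}

\section{Main Results}\label{s:main}

As in \cite{YS}, let $Q_2=\infty$, let $Q_d=2+4d/((d+1)(d-2))$ for $d\ge3$,
and put
\[
 \Gamma_d(q)=\min\Bigl\{b_q,\ \frac12+\frac{Q_d/2-1}q\Bigr\}.
\]
Note that $\Gamma_d(q)\le1-1/Q_d\le\frac12+\frac1d<\alpha$, and that
$\Gamma_d(q)=b_q$ for $q\le Q_d$. For $\eps>0$ we set $\eps/0=\infty$.

\subsection{General Bounds}

\begin{theorem}[Upper bounds {\cite[Theorem~3.1]{YS}}]\label{t:upper}
Let $K$ be any convex body and $1\le q<\infty$.
\begin{enumerate}
\item[(1)] If $\eps>0$, then $\Ec\le C_{K,q,\eta,r}(n+1)^{-r}$ for all
$n\ge0$ whenever
\[
 r<\min\Bigl\{\alpha,\ \Gamma_d(q)+\frac\eps{\ok(K)}\Bigr\}.
\]
If $\eps>\ok(K)(\alpha-\Gamma_d(q))$, one can take $r=\alpha$.
\item[(2)] If $\eps=0$, the same estimate holds for every $r<\Gamma_d(q)$.
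If also $q<Q_d$, then $\Ec\le C_{d,q}(n+1)^{-b_q}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{t:lower}
There are constants $C_d,C_d'$ such that, for every convex body $K$, all
$1\le q<\infty$, $\eta\in\R$, $n\ge0$, and
$m=\lceil C_d(n+1)\log(n+2)\rceil$,
\begin{align}
 \En&\ge c_{K,q,\eta}\,m^{-\alpha},\label{interior}\\
 \En&\ge c_{d,q,\eta}\,m^{-b_q}\tau^\eps
 \qquad\text{whenever }\CK(\tau)\ge C_d'm.\label{boundary}
\end{align}
\end{theorem}

\subsection{Optimal Exponents}

Call a body \emph{positively curved} if its boundary is $C^2$ with positive
principal curvatures. Let $\mathcal P$ consist of the invertible affine images
of products of one or more factors, each of which is a planar convex body, a
polytope, or a positively curved body.

\begin{theorem}[Classification]\label{t:class}
Let $1\le q<\infty$ and $\eps\ge0$, with $\eps$ and $\ok(K)$ not both zero.
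If $q\le Q_d$ or $K\in\mathcal P$, then
\begin{equation}\label{formula}
 r_*(K,\eta,q)=\min\Bigl\{\alpha,\ b_q+\frac\eps{\ok(K)}\Bigr\},
\end{equation}
and $\Ec=O(n^{-r})$ for every smaller $r$. If $\kappa(K)$ exists, then
$-\log\En/\log n\to r_*(K,\eta,q)$. If $K\in\mathcal P$ and
$\eps>\ok(K)(\alpha-b_q)_+$, then $\Ec=O(n^{-\alpha})$.
\end{theorem}

\begin{theorem}[Smooth bodies and products]\label{t:examples}
Let $\kappa_d=(d-1)/(d+1)$.
\begin{enumerate}
\item[(1)] If $\partial K$ is $C^2$, or contains an open $C^2$ patch with
positive principal curvatures, then $\kappa(K)=\kappa_d$.
\item[(2)] If $K$ is positively curved, $1\le q<\infty$ and $\eps\ge0$, then
with $\gamma=b_q$, $\kappa=\kappa_d$ and $a=(\alpha-\gamma)_+$,
\begin{equation}\label{rates}
 \Ec\le C\begin{cases}
 (n+1)^{-\alpha},&\eps>\kappa a,\\
 (n+1)^{-\alpha}\log^a(n+2),&\eps=\kappa a,\\
 (n+1)^{-\gamma-\eps/\kappa},&\eps<\kappa a.
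 \end{cases}
\end{equation}
\item[(3)] If $D$ is a planar convex body and $P$ a polytope, then
$\ok(D\times P)=\ok(D)$, and $\kappa(D\times P)$ exists exactly when
$\kappa(D)$ does.
\end{enumerate}
\end{theorem}

Theorems~\ref{t:lower}--\ref{t:examples} contain Theorems~3.3, 3.4, 3.6
and~3.7 of \cite{YS}.

\section{Discussion}\label{s:discussion}

\runin{What has become simpler?}
Table~\ref{tab} matches the components of the two proofs. The main savings are
in its first two rows. A uniform-norm compression theorem is more than finite
$q$ requires: at each step a single measure, determined by the current error,
has to be controlled. Likewise only a weighted integral of the overlap is
needed, and \eqref{polar} turns it into an integral over a convex body. We
bypass, and do not reprove, the auxiliary estimates of \cite[Section~6.5]{YS}
for cap unions and pointwise multiplicity.

\begin{table}[ht]
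\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
In \cite{YS} & Here\\
\midrule
Unbiased version of Siegel's construction (\S6.1--6.2)
 & One linear dependence (Lemma~\ref{l:local})\\
Nets of directions, cap unions, multiplicity (\S6.4--6.5, A.2)
 & Slicing a polar body (Lemma~\ref{l:slice})\\
Economic cap coverings (\S6.3)
 & Averaging (Lemmas~\ref{l:near} and~\ref{l:count})\\
Square functions, sampling, width allocation (\S6.7--6.9)
 & Greedy removal (Proposition~\ref{p:halve})\\
Two further schemes and three special coverings (\S8)
 & One integral (Proposition~\ref{p:special})\\
\bottomrule
\end{tabular}
\caption{Components of the proofs of the upper bounds.}\label{tab}
\end{table}

\runin{Which ideas are borrowed?}
Inserting a power of the depth into H\"older's inequality, as in
Lemma~\ref{l:hardy}, is taken from \cite[Sections~6.3 and~6.6]{YS}.
Lemma~\ref{l:sign} is the standard sign-counting argument, also used there.
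Lemma~\ref{l:santalo} is a form of the wet part bound of B\'ar\'any and Larman
\cite{BL}, stated for the function whose sublevel sets are the Santal\'o
regions of Meyer and Werner \cite{MW}. Its proof changes variables by the
gradient of a logarithmic Laplace transform, a device we take from Klartag
\cite{Klartag}. Our neighbourhoods are analogues of Macbeath regions; for the
interplay between these regions and polarity see \cite{AFM}. Adding spherical
measure before applying a packing bound follows \cite{Mat,Siegel}, and
updating only small coefficients follows \cite{Siegel}. Changing the measure
after each greedy choice is modelled on Chazelle and Welzl \cite{CW}.
Recursions for the $L^q$ error of greedy schemes appear in \cite{DGDS}.

\runin{What is left open?}
We do not decide whether \eqref{formula} holds for $q>Q_d$ outside
$\mathcal P$.

\section{Proof Overview}\label{s:overview}

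\runin{Removing a neuron.}
Any $d+2$ affine functions are linearly dependent. The same combination of
their positive parts vanishes wherever their signs agree. If the functions are
close to each other, this combination is small and has small support. We move
the coefficients along such directions until one of them becomes zero. The
direction can be reversed, so only second-order terms add to the error.

\runin{Choosing where to remove it.}
We call two caps neighbours if their functions $1+\ell_\xi$ agree within a
factor of two. Every neighbourhood has mass at least $c_d$ for the measure
\[
 d\nu(\xi)=V(\xi)\,d\xi.
\]
By averaging over $\nu$ we find a cap on which the current error is small
relative to the number of neighbouring atoms.

\runin{The geometric input.}
The averaging needs a Hardy-type inequality, which says that a function cannot
be concentrated on many different caps. It follows from the integrability of
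$s_D^\beta$ for $\beta<2/(\dim D+1)$, used twice: for a cap, of dimension $d$,
and for a slice of a polar body, of dimension $d-1$. These two exponents
produce $Q_d$.

\section{Proofs of the Upper Bounds for General Convex Bodies}\label{s:upper}

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$.
Up to and including Proposition~\ref{p:halve}, constants depend only on the
dimension, the exponents involved, and the constant in \eqref{adm} below. The
Euclidean unit ball of $\R^m$ is $B^m$. We use two classical facts.
\begin{enumerate}
\item[(J)] Every convex body in $\R^m$ has an affine image $D$ with
$B^m\subset D\subset mB^m$ \cite{John}.
\item[(H)] If $f$ ranges over an affine space of real functions of dimension
$k$, the sets $\{f\ge0\}$ have VC dimension at most $k$ \cite{WD}. For any
probability measure $\mu$ and $0<\delta\le1$, a family of measurable sets of
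VC dimension at most $k$ is covered by $(C/\delta)^k$ balls of radius $\delta$
in the pseudometric $\mu(A\triangle A')$ \cite[Corollary~1]{Haussler}.
\end{enumerate}

\subsection{Two Integrals over Convex Bodies}

\begin{lemma}\label{l:santalo}
If $D\subset\R^m$ is a convex body, $m\ge1$, and $0<\beta<2/(m+1)$, then
\begin{equation}\label{santalo}
 \int_Ds_D(x)^\beta\,dx\le C_{m,\beta}|D|^{1-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides transform alike under affine maps, so assume
$B^m\subset D\subset mB^m$. Define $\ell_\xi$ using $D$. The set
$\{\xi:\ell_\xi(x)\le t\}$ has volume $t^ms_D(x)$, and hence
\[
 m!\,s_D(x)=\int_{\R^m}e^{\xi\cdot x-H_D(\xi)}\,d\xi.
\]
Thus the gradient and Hessian of $\log s_D$ are the mean and covariance of the
probability density $e^{-\ell_\xi(x)}/(m!\,s_D(x))$ in $\xi$. This density is
at most $1/s_D(x)$. By Chebyshev's inequality, half of its mass lies in an
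ellipsoid of volume $C_m(\det\nabla^2\log s_D)^{1/2}$. Therefore
$\det\nabla^2\log s_D\gtrsim s_D^2$.

The mean of $\ell_\xi(x)$ under this density is $m$. For $0<\delta<1$ and
$x\in(1-\delta)D$ we have $\ell_\xi(x)\ge\delta|\xi|$, so
$|\nabla\log s_D(x)|\le m/\delta$. Since $\log s_D$ is strictly convex, its
gradient is injective, and a change of variables gives
$\int_{(1-\delta)D}s_D^2\lesssim\delta^{-m}$. Consequently
$|\{s_D>t\}|\lesssim\delta+\delta^{-m}t^{-2}$. For $t>1$ choose
$\delta=t^{-2/(m+1)}$ to get $|\{s_D>t\}|\lesssim t^{-2/(m+1)}$, and
integrate.
\end{proof}

Call $\beta\in(0,1)$ \emph{admissible} for $K$ if there is a constant $C$ with
\begin{equation}\label{adm}
 \int_{(K-x)^\circ}V(\xi)^\beta\,d\xi\le C\,s_K(x)^{1-\beta}
 \qquad\text{for all }x\in\operatorname{int}K.
\end{equation}

\begin{lemma}\label{l:slice}
Every $\beta\in(0,2/d)$ is admissible, with a constant depending only on $d$
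and $\beta$.
\end{lemma}

\begin{proof}
Translate so that $x=0$. Put $L=K^\circ$ and
$L_t=\{\xi'\in\R^{d-1}:(\xi',t)\in L\}$. Let $\xi=(\xi',t)$ be interior to
$L$, with $t\ne0$, and let $y=(y',y_d)\in C_\xi$. Then
$\xi\cdot y\ge H_K(\xi)-1\ge-1$, while $\zeta\cdot y\le1$ for every
$\zeta\in L$. Hence
\[
 (\zeta'-\xi')\cdot y'\le2\quad\text{for all }\zeta'\in L_t,
 \qquad\text{and}\qquad|\xi\cdot y|\le1.
\]
The first condition says that $y'\in2(L_t-\xi')^\circ$. Given $y'$, the second
confines $y_d$ to an interval of length $2/|t|$. So
$V(\xi)\le2^d|t|^{-1}s_{L_t}(\xi')$.

Let $I$ be the interval of $t$ for which $L_t\ne\varnothing$. The cones over
$L_t$ with apexes at a highest and a lowest point of $L$ show that
$|I||L_t|\le d|L|$. By \eqref{santalo} in dimension $d-1$,
\[
 \int_LV^\beta\lesssim\int_I|t|^{-\beta}|L_t|^{1-\beta}\,dt
 \lesssim|I|^{1-\beta}\Bigl(\frac{|L|}{|I|}\Bigr)^{1-\beta}
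 =s_K(0)^{1-\beta}.\qedhere
\]
\end{proof}

\subsection{Averages over Caps}

\begin{definition}
An exponent $\gamma$ is \emph{permitted} for $K$ and $q$ if either $q\le2$ and
$\gamma=b_q$, or $q>2$, $\frac12<\gamma\le b_q$, and some admissible $\beta$
satisfies
\begin{equation}\label{permit}
 (1-\beta)\bigl(\gamma-\tfrac12\bigr)q<\frac2{d+1}.
\end{equation}
\end{definition}

\begin{lemma}\label{l:hardy}
Let $q>2$, $p=q/(q-2)$, and let $\gamma$ be permitted. For every $\psi\ge0$ on
$K$ with $\|\psi\|_p\le1$ there is a function $M\ge0$ on $\R^d$ such that
\[
 \int M\,d\nu\lesssim1,\qquad
 \int_{C_{\xi/3}}\psi\lesssim V(\xi)^{2/q}M(\xi)^{2\gamma-1}
 \quad\text{for all }\xi.
\]
\end{lemma}

\begin{proof}
Put $\vartheta=2\gamma-1\le1/p$, $S_\xi=V(\xi)s_K$, and
$M_0(\xi)=\int_{C_\xi}\psi^pS_\xi^{\beta-1}$. By Fubini's theorem,
\eqref{polar} and \eqref{adm},
\[
 \int M_0\,d\nu
 =\int_K\psi(x)^ps_K(x)^{\beta-1}\int_{(K-x)^\circ}V(\xi)^\beta\,d\xi\,dx
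 \lesssim1.
\]
H\"older's inequality gives
\[
 \int_{C_\xi}\psi
 \le\Bigl(\int_{C_\xi}\psi^pS_\xi^{(\beta-1)\vartheta p}\Bigr)^{1/p}
    \Bigl(\int_{C_\xi}S_\xi^{(1-\beta)\vartheta q/2}\Bigr)^{2/q}
 \lesssim M_0(\xi)^\vartheta\,V(\xi)^{2/q}.
\]
For the first factor we used Jensen's inequality, since $\psi^p\,dx$ has mass
at most one and $\vartheta p\le1$. For the second we used $s_K\le s_{C_\xi}$
and Lemma~\ref{l:santalo}, which applies by \eqref{permit}. In view of
\eqref{dilate}, we can take $M(\xi)=M_0(\xi/3)$.
\end{proof}

Call $\zeta$ and $\xi$ \emph{neighbours}, written $\zeta\sim\xi$, if
$\frac12\le(1+\ell_\zeta)/(1+\ell_\xi)\le2$ on $K$. This relation is symmetric
and implies
\begin{equation}\label{near}
 C_\zeta\subset C_{\xi/3}\subset C_{\zeta/7},\qquad
 3^{-d}V(\xi)\le V(\zeta)\le3^dV(\xi).
\end{equation}

\begin{lemma}\label{l:near}
For every $\xi$ we have $|\{\zeta:\zeta\sim\xi\}|\gtrsim1/V(\xi)$, and hence
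$\nu\{\zeta:\zeta\sim\xi\}\gtrsim1$.
\end{lemma}

\begin{proof}
Choose $x_0\in K$ with $\ell_\xi(x_0)=0$. By (J), $C_\xi-x_0$ lies in a
centred ellipsoid $\mathcal O$ of volume at most $(2d)^dV(\xi)$, and
$|\mathcal O^\circ|\gtrsim1/V(\xi)$. We show that $\xi+u\sim\xi$ for
$u\in\frac14\mathcal O^\circ$. For $x\in K$, the point
$x_0+(x-x_0)/(1+\ell_\xi(x))$ belongs to $C_\xi$, so
$|u\cdot(x-x_0)|\le\frac14(1+\ell_\xi(x))$. The function
$f(x)=1+\ell_\xi(x)-u\cdot(x-x_0)$ therefore lies between
$\frac34(1+\ell_\xi)$ and $\frac54(1+\ell_\xi)$, and $\frac34\le\min_Kf\le1$.
It remains to note that $1+\ell_{\xi+u}=f+1-\min_Kf$.
\end{proof}

\begin{lemma}\label{l:count}
For $0<\tau\le1$ we have $\int_{\{V\le\tau\}}V(\xi)^2\,d\xi\lesssim W_K(\tau)$.
\end{lemma}

\begin{proof}
Let $\beta=1/(d+1)$. By Lemma~\ref{l:santalo}, the average of $s_K^\beta$ over
$C_\xi$ is at most $CV(\xi)^{-\beta}$. Jensen's inequality gives
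$V(\xi)^2\lesssim\int_{C_\xi}s_K^{-1}$. Integrate this over $\{V\le\tau\}$ and
exchange the integrals. Only points $x$ of the wet part contribute, and by
\eqref{polar} each contributes at most $s_K(x)^{-1}|(K-x)^\circ|=1$.
\end{proof}

\subsection{Network Compression}

\begin{lemma}\label{l:local}
Let $\mu$ be a probability measure on a convex body $E\subset\R^d$, and let
$l_1,\dots,l_k$ be nonzero affine functions with $|l_i|\le6$ on $E$. There is
a combination $f=\sum_iu_i(l_i)_+$ with at most $d+2$ nonzero terms such that
\[
 \sum_i|u_i|=1,\qquad\sup_E|f|\lesssim k^{-1/d},\qquad
 \mu\{f\ne0\}\lesssim k^{-1/d}.
\]
\end{lemma}

\begin{proof}
By (J) assume $B^d\subset E\subset dB^d$. Then $l_i(x)=r_i\,y_i\cdot(x,1)$
with $y_i\in S^d$ and $0<r_i\lesssim1$. Let $\tilde\mu$ be the average of the
uniform probability measure on $S^d$ and the image of $\mu$ under
$x\mapsto(x,1)$. Divide the halfspaces $\{v\in\R^{d+1}:y_i\cdot v\ge0\}$ into
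$2d+2$ families according to the position and sign of a nonzero coordinate of
$y_i$. After rescaling that coordinate to $\pm1$, (H) applies to each family
with dimension $d$. So for $\delta\le1$ all the halfspaces are covered by
$C_1\delta^{-d}$ balls of $\tilde\mu$-radius $\delta$.

Take $\delta=(C_1(d+2)/k)^{1/d}$. If $\delta>1$, then $f=(l_1)_+$ suffices.
Otherwise one ball contains $d+2$ of the indexed halfspaces, and we keep only
these indices. Two halfspaces differ on a set of spherical measure
$\angle(y_i,y_j)/\pi$, so $|y_i-y_j|\lesssim\delta$. Moreover, the set
$Z\subset E$ on which the $l_i$ are neither all nonnegative nor all negative
has $\mu(Z)\lesssim\delta$.

Choose $u$ with $\sum u_il_i=0$ and $\sum|u_i|=1$. Then $f=0$ on
$E\setminus Z$. If $x\in Z$, then for each $i$ some $l_j(x)$ has the other
sign, and so $|l_i(x)|\lesssim|(y_i-y_j)\cdot(x,1)|\lesssim\delta$.
\end{proof}

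\begin{proposition}\label{p:halve}
Let $\gamma$ be permitted, $a=(\alpha-\gamma)_+$ and $n\ge2$. Suppose that a
number $A$ and a function $\lambda\ge0$ satisfy
\begin{equation}\label{profile}
 \int\lambda\,d\nu\le1,\qquad
 V(\xi)^\eps\le A\Bigl(\lambda(\xi)+\frac1n\Bigr)^a\quad\text{for all }\xi.
\end{equation}
Then every sum of at most $2n$ atoms with cost at most one has an $n$-term
compression with $L^q$ error at most $C\Delta$, where $\Delta=An^{-\alpha}$.
\end{proposition}

\begin{proof}
Write $F=\sum_{i=1}^Nc_ig_i$, where $g_i=\pm g_{\xi_i}$, $c_i>0$,
$\sum c_i\le1$ and $n<N\le2n$. For $q>2$, a \emph{test weight} is any
$\psi\ge0$ with $\|\psi\|_{q/(q-2)}\le1$. For $q\le2$ we use only one test
weight,
\[
 \psi=\rho^{1-2/q}\mathbf1_{\{\rho>0\}},\qquad
 \rho=\frac1N\sum_{i=1}^N\frac{\mathbf1_{C_{\xi_i/7}}}{V(\xi_i/7)}.
\]

\runin{Step 1. A direction of small error.}
Let $\psi$ be a test weight and $I$ a set of at least $n/6$ indices. We claim
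that some $e=\sum_{i\in I}u_ig_i$, with $\sum|u_i|=1$ and at most $d+2$
nonzero terms, satisfies
\begin{equation}\label{direction}
 \int e^2\psi\lesssim n\Delta^2,\qquad\text{and}\qquad
 \|e\|_q\lesssim n^{b_q}\Delta\ \text{ if }q>2.
\end{equation}
Take $M$ from Lemma~\ref{l:hardy} if $q>2$, and $M=0$ otherwise. Let
$k(\xi)=\#\{i\in I:\xi_i\sim\xi\}$. By Lemma~\ref{l:near},
$\int k\,d\nu\gtrsim n$, whereas $\int(\lambda+M)\,d\nu\lesssim1$. Hence some
$\xi$ satisfies $\lambda(\xi)+M(\xi)<Ck(\xi)/n$. Fix it, and put
\[
 k=k(\xi)\ge1,\qquad t=k/n\le2,\qquad V=V(\xi),\qquad E=C_{\xi/3}.
\]
Then $|E|\asymp V$ and
\begin{equation}\label{chosen}
 V^\eps\lesssim At^a,\qquad\int_E\psi\lesssim V^{2/q}t^{2\gamma-1}.
\end{equation}
The first bound follows from \eqref{profile}. The second follows from
Lemma~\ref{l:hardy} if $q>2$. If $q\le2$, it holds because $\rho\gtrsim t/V$
on $E$ by \eqref{near}, and $2\gamma-1=1-2/q\le0$.

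By \eqref{near}, the $k$ functions $l_i=1-\ell_{\xi_i}$ with $i\in I$ and
$\xi_i\sim\xi$ take values in $[-6,1]$ on $E$, and their positive parts vanish
on $K\setminus E$. Apply Lemma~\ref{l:local} to them, with $\mu$ the average
of the normalizations of $dx$ and $\psi\,dx$ on $E$. (Use only the first if
$\int_E\psi=0$.) Since $(l_i)_+=\pm V(\xi_i)^\eta g_i$ and $V(\xi_i)\asymp V$,
multiplying $f$ by a number comparable to $V^{-\eta}$ gives a combination $e$
with the required normalization. As $2a+2\gamma-1\ge2\alpha-1=3/d$,
\eqref{chosen} yields
\[
 \int e^2\psi\lesssim V^{-2\eta}k^{-3/d}\int_E\psi
 \lesssim A^2t^{2a+2\gamma-1}k^{-3/d}\lesssim A^2n^{-3/d}=n\Delta^2.
\]
If $q>2$, put $a_q=\alpha-b_q$. Then $a\ge a_q$ and
$\frac1d(1+\frac1q)-a_q=(\frac12-\frac1q)(1-\frac1d)>0$, so
\[
 \|e\|_q\lesssim V^\eps k^{-(1+1/q)/d}\lesssim At^{a_q}k^{-a_q}
 =n^{b_q}\Delta.
\]

\runin{Step 2. Removing one atom.}
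Suppose the current coefficients $c_i'\ge0$ satisfy $\sum c_i'=\sum c_i$, and
more than $n$ of them are positive. Let $R=\sum c_i'g_i-F$. For $q>2$ choose
the test weight $\psi=(|R|/\|R\|_q)^{q-2}$, or $\psi=0$ if $R=0$.

More than $n/2$ coefficients lie in $(0,2/n]$. Split their indices into two
sets of size at least $n/6$, and apply Step~1 to each. We obtain vectors
$u^{(1)},u^{(2)}$ with disjoint supports. Choose a nonzero combination
$u=t_1u^{(1)}+t_2u^{(2)}$ with $\sum u_i=0$, and put $e=\sum u_ig_i$. Choose
the sign of $u$ so that $\int Re\psi\le0$. Since $u$ has a negative entry, we
can scale it by a positive number so that $c'+u\ge0$ and one more coefficient
vanishes. There are at most $2d+4$ negative entries, each of size at most
$2/n$, and they account for half of $\sum|u_i|$. Thus
$|t_1|+|t_2|=\sum|u_i|\lesssim1/n$, and \eqref{direction} gives
\begin{equation}\label{step}
 \int Re\psi\le0,\qquad\int e^2\psi\lesssim\frac{\Delta^2}n,\qquad
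 \|e\|_q^q\lesssim\frac{\Delta^q}n\ \text{ if }q>2.
\end{equation}
Replace $c'$ by $c'+u$. The cost is unchanged, and $R$ becomes $R+e$.

\runin{Step 3. The total error.}
Start from $c'=c$. After at most $n$ removals we reach an $n$-term
compression. If $q\le2$, each removal raises $\int R^2\psi$ by at most
$C\Delta^2/n$. Since $\int\rho=1$ and $R$ vanishes where $\rho$ does,
H\"older's inequality gives $\|R\|_q^2\le\int R^2\psi\lesssim\Delta^2$.

If $q>2$, Taylor's formula gives, pointwise,
\[
 |R+e|^q\le|R|^q+q|R|^{q-2}Re+C_q\bigl(|R|^{q-2}e^2+|e|^q\bigr).
\]
Let $X$ be the largest value of $\|R\|_q$ during the process. By \eqref{step},
each removal raises $\|R\|_q^q$ by at most $C(X^{q-2}\Delta^2+\Delta^q)/n$.
Hence $X^q\lesssim X^{q-2}\Delta^2+\Delta^q$, and $X\lesssim\Delta$.
\end{proof}

\subsection{Approximation Rates}

\begin{corollary}\label{c:rates}
Let $\gamma$ be permitted, $a=(\alpha-\gamma)_+$ and $\eps\ge0$. If $\kappa>0$
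and $\CK(\tau)\le C_0\tau^{-\kappa}$ for $0<\tau\le1$, then \eqref{rates}
holds for all $n\ge0$. For $\eps=0$ the constant does not depend on $C_0$ or
$\kappa$.
\end{corollary}

\begin{proof}
Since $\|g_\xi\|_q\le V(\xi)^\eps\le1$, we always have $\Ec\le1$. This settles
$n\le1$ and the case $\gamma=\eps=0$, which we now exclude.

If $a=0$ or $\eps=0$, then \eqref{profile} holds with $\lambda=0$ and $A=n^a$.
Otherwise put $\tau=n^{-1/\kappa}$, and \eqref{profile} holds with
\[
 \Lambda=n\tau^{\eps/a}+\int_{\{V>\tau\}}V^{\eps/a}\,d\nu,\qquad
 \lambda=\Lambda^{-1}V^{\eps/a}\mathbf1_{\{V>\tau\}},\qquad A=\Lambda^a.
\]
Lemma~\ref{l:count} gives
$\nu\{2^{-j-1}<V\le2^{-j}\}\lesssim\CK(2^{-j})\lesssim2^{j\kappa}$. Therefore
\[
 \Lambda\lesssim\sum_{0\le j\le\log_2(1/\tau)}2^{j(\kappa-\eps/a)},
\]
which is $O(1)$, $O(\log n)$ or $O(n^{1-\eps/(\kappa a)})$ in the three cases
of \eqref{rates}. In every case, Proposition~\ref{p:halve} reduces $2n$ atoms
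to $n$ with the error stated in \eqref{rates}. For an arbitrary finite sum,
apply it with $2^jn$ in place of $n$, letting $j$ decrease from a large value
to $0$. The bounds decay geometrically in $j$, up to a power of $j+1$, so
their sum has the order of the term $j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Take $\beta$ close to $2/d$ in Lemma~\ref{l:slice} and \eqref{permit}. For
$q>2$ this permits every $\gamma\in(\frac12,b_q]$ with
$(\gamma-\frac12)q<Q_d/2-1$. Hence $\gamma=b_q=\Gamma_d(q)$ is permitted for
all $q<Q_d$, and every $\gamma\in(\frac12,\Gamma_d(q))$ is permitted for
$q\ge Q_d$. Any $\kappa>\ok(K)$ may be used in Corollary~\ref{c:rates}.
Choosing $\gamma$ and $\kappa$ close enough to $\Gamma_d(q)$ and $\ok(K)$
gives every stated $r$. If $\eps>\ok(K)(\alpha-\Gamma_d(q))$, such a choice
gives $\eps>\kappa a$, which is the first case of \eqref{rates}. For $\eps=0$
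and $q<Q_d$ the constant depends only on $d$ and $q$, because the constant in
Lemma~\ref{l:slice} is independent of $K$.
\end{proof}

\section{Lower Bounds}\label{s:lower}

Fix $C_d$ so large that $m=\lceil C_d(n+1)\log(n+2)\rceil$ satisfies
$m\ge16(d+1)n\log(m+1)$ for all $n\ge0$.

\begin{lemma}\label{l:sign}
Let $D_1,\dots,D_m\subset K$ be disjoint sets of volume at least $v>0$. For
each $\sigma\in\{\pm1\}^m$, let $f_\sigma$ satisfy $\sigma_if_\sigma\ge h>0$
on $D_i$ for all $i$. Then
\[
 \max_\sigma\inf_{S\in\Sigma_n}\|f_\sigma-S\|_q\ge h(mv/4)^{1/q}.
\]
\end{lemma}

\begin{proof}
Fix networks $S_\sigma\in\Sigma_n$ and points $x_i\in D_i$, and set
$\operatorname{sgn}0=1$. By (H) and Sauer's lemma, a linear space of dimension
$k$ has at most $(m+1)^k$ sign patterns on these points. So $n$ neurons have
at most $(m+1)^{(d+1)n}$ joint activation patterns. For each of them,
$(S(x_i))_i$ lies in a linear space of dimension at most $(d+1)n$. Thus
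$\Sigma_n$ has at most $T=(m+1)^{2(d+1)n}$ sign patterns. For uniformly random
$\sigma$, the maximal inequality for subgaussian variables gives
\[
 \mathbb E\sum_i\sigma_i\operatorname{sgn}S_\sigma(x_i)
 \le\sqrt{2m\log T}\le m/2.
\]
On average at least $m/4$ signs are wrong, so
$\mathbb E\sum_i|f_\sigma-S_\sigma|^q(x_i)\ge h^qm/4$. Averaging over
$x_i\in D_i$ gives $\mathbb E\|f_\sigma-S_\sigma\|_q^q\ge vh^qm/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\textit{Step 1. The boundary bound.}
For $0<\tau\le1$, let $X_\tau=\{\xi:3^{-d}\tau\le V(\xi)\le3^d\tau\}$. Its
volume is finite by Lemma~\ref{l:count}. A point of the wet part lies in some
$C_\xi$ with $V(\xi)=\tau$. It then lies in $C_{\zeta/3}$ for every
$\zeta\sim\xi$, and all these $\zeta$ belong to $X_\tau$. By
Lemma~\ref{l:near} and Fubini's theorem,
\begin{equation}\label{converse}
 \CK(\tau)=\frac{W_K(\tau)}\tau\lesssim\int_{X_\tau}V(\zeta/3)\,d\zeta
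 \lesssim\tau|X_\tau|.
\end{equation}
For $\xi\in X_\tau$, put $G_\xi=\{x\in C_{2\xi}:s_K(x)\le C_2/\tau\}$. By
Lemma~\ref{l:santalo} for $C_{2\xi}$ and Markov's inequality,
$|G_\xi|\ge V(2\xi)/2\gtrsim\tau$ for a suitable $C_2=C_2(d)$.

Assume $\CK(\tau)\ge C_d'm$, and choose $\xi_1,\dots,\xi_{2m}$ independently
and uniformly in $X_\tau$. By \eqref{polar} and \eqref{converse}, a point with
$s_K(x)\le C_2/\tau$ belongs to $C_{\xi_j}$ with probability at most
$s_K(x)/|X_\tau|\lesssim1/\CK(\tau)$. This probability is at most $1/(8m)$ if
$C_d'$ is large. So the caps $C_{\xi_j}$, $j\ne i$, cover on average at most a
quarter of $G_{\xi_i}$. With probability at least $\frac12$ they cover at most
half of it. For some outcome, therefore, there are $m$ indices $i$ for which
\[
 D_i=G_{\xi_i}\setminus\bigcup_{j\ne i}C_{\xi_j}
\]
has volume $\gtrsim\tau$. These sets are disjoint. Summing over these indices,
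put $f_\sigma=\frac1m\sum_i\sigma_ig_{\xi_i}$. Since $\tau\le1/C_d'<3^{-d}$,
we have $V(\xi_i)<1$, and $f_\sigma$ has cost one. On $D_i$ we have
$\sigma_if_\sigma=g_{\xi_i}/m\gtrsim\tau^{-\eta}/m$. Lemma~\ref{l:sign} gives
\eqref{boundary}.

\runin{Step 2. The interior bound.}
This is the known unweighted argument, as described in \cite{Siegel}.
Translate $K$ so that $2B\subset K$ for some ball $B=rB^d$. The atoms
$(\omega\cdot x-t)_+$ with $|t|\le r$ have bounded cost. By
\cite[Theorem~1]{MSX}, the unit ball of the Sobolev space $H^{(d+3)/2}(B)$
lies in a fixed multiple of their absolutely convex hull, closed in $L^2(B)$.
That hull is bounded and uniformly Lipschitz, so this closure is also its
uniform closure on $B$.

Place $m$ disjoint cubes of side $\delta\asymp m^{-1/d}$ in $B$, with centres
$x_i$. Take $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ equal to one on
$[-\frac14,\frac14]^d$, and consider
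\[
 \delta^{(d+3)/2}\sum_i\sigma_i\chi\bigl((x-x_i)/\delta\bigr).
\]
Its $H^j$ norm is $O(\delta^{(d+3)/2-j})$ for integers $j\ge0$, so by
interpolation its $H^{(d+3)/2}$ norm is bounded. Approximate it uniformly on
$B$, within $\frac12\delta^{(d+3)/2}$, by a finite sum $f_\sigma$ of bounded
cost. Lemma~\ref{l:sign}, with $h=\frac12\delta^{(d+3)/2}\asymp m^{-\alpha}$
and $v=(\delta/2)^d$, gives \eqref{interior}.
\end{proof}

\section{Geometric Refinements and Optimal Exponents}\label{s:refine}

\subsection{Planar Bodies, Polytopes, Curved Bodies and Products}

\begin{proposition}\label{p:special}
If $K\in\mathcal P$, every $\beta\in(0,1)$ is admissible. Consequently
$\gamma=b_q$ is permitted for every $1\le q<\infty$.
\end{proposition}

\begin{proof}
Inequality \eqref{adm} is affinely invariant. For $K=K_1\times K_2$ we have
$\ell_\xi(x)=\ell_{\xi_1}(x_1)+\ell_{\xi_2}(x_2)$. Hence
$V(\xi)\le V_{K_1}(\xi_1)V_{K_2}(\xi_2)$, and
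$\frac12L\subset(K-x)^\circ\subset L$ for
$L=(K_1-x_1)^\circ\times(K_2-x_2)^\circ$. So \eqref{adm} passes to products,
and we may consider a single factor. Planar bodies are covered by
Lemma~\ref{l:slice}, and intervals by the bound $V(\xi)\le1/|\xi|$.

\runin{Polytopes.}
For a simplex $T\subset\R^k$ with barycentric coordinates $p_0,\dots,p_k$, the
polar $(T-x)^\circ$ has vertices $-\nabla p_i/p_i(x)$. Splitting it into cones
from the origin gives $s_T=c_k/(|T|\prod_ip_i)$. Thus \eqref{santalo} holds
for $T$ with every $\beta<1$. By triangulation and monotonicity of $s_D$, it
holds for every polytope and every $\beta<1$, with a constant depending also
on the number of facets. If $K$ is a polytope, each slice $L_t$ of
$(K-x)^\circ$ has at most as many facets as $K$ has vertices. The proof of
Lemma~\ref{l:slice} therefore works for every $\beta<1$.

\runin{Positively curved bodies.}
By Blaschke's rolling theorems \cite[Section~3.2]{Schneider}, there are
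$0<r<R$ such that at each boundary point $K$ contains a tangent ball of radius
$r$ and lies in a tangent ball of radius $R$. The outer balls give
$V(\xi)\lesssim(1+|\xi|)^{-(d+1)/2}$. Let
$\delta=\operatorname{dist}(x,\partial K)$. If $\delta\ge r$, both sides of
\eqref{adm} are comparable to one. Otherwise let the last coordinate vector be
the outer normal at a nearest boundary point. Taking polars of the two balls,
\[
 \{R(|\xi|-\xi_d)+\delta\xi_d\le1\}\subset(K-x)^\circ
 \subset\{r(|\xi|-\xi_d)+\delta\xi_d\le1\}.
\]
The left set contains the cylinder $1/(4\delta)\le\xi_d\le1/(2\delta)$,
$|\xi'|^2\le1/(4R\delta)$, so $s_K(x)\gtrsim\delta^{-(d+1)/2}$. In the right
set, $|\xi|\le1/\delta$ and $|\xi|-|\xi_d|\le1/r$, whence
$|\xi'|^2\lesssim1+|\xi_d|$. Therefore
\[
 \int_{(K-x)^\circ}V^\beta
 \lesssim\int_0^{1/\delta}(1+t)^{\frac{d-1}2-\beta\frac{d+1}2}\,dt
 \lesssim\delta^{-(1-\beta)(d+1)/2}\lesssim s_K(x)^{1-\beta}.\qedhere
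\]
\end{proof}

\subsection{Proofs of the Classification Results}

\begin{proof}[Proof of Theorem~\ref{t:class}]
The upper bounds for $\Ec$ follow from Theorem~\ref{t:upper} if $q\le Q_d$.
If $K\in\mathcal P$, they follow from Proposition~\ref{p:special} and
Corollary~\ref{c:rates}, with $\kappa$ slightly larger than $\ok(K)$. In the
other direction, \eqref{interior} gives $\En\ge n^{-\alpha-o(1)}$. This
completes the proof if $\ok(K)=0$.

Otherwise let $0<\kappa<\kappa'<\ok(K)$. There are arbitrarily small $\tau$
with $\CK(\tau)\ge\tau^{-\kappa'}$. For such $\tau$, if small enough,
\eqref{boundary} applies to $n=\lceil\tau^{-\kappa}\rceil$ and gives
\[
 \En\gtrsim(n\log n)^{-b_q}n^{-\eps/\kappa}.
\]
Letting $\kappa\uparrow\ok(K)$ proves \eqref{formula}. If $\kappa(K)$ exists,
all small $\tau$ qualify. The last bound then holds for all large $n$, which
gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:examples}]
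(1) Sch\"utt and Werner \cite{SW} proved that, for every convex body of volume
one, $\tau^{-2/(d+1)}W_K(\tau)$ converges as $\tau\downarrow0$ to the finite
number $c_d\int_{\partial K}G^{1/(d+1)}$. Here $c_d>0$ and $G\ge0$ is the
generalized Gauss curvature. A positively curved patch makes the limit
positive, so that $\CK(\tau)\asymp\tau^{-\kappa_d}$. A $C^2$ boundary has such
a patch around any point farthest from the origin.

(2) Combine $\CK(\tau)\lesssim\tau^{-\kappa_d}$ with
Proposition~\ref{p:special} and Corollary~\ref{c:rates}.

(3) Normalize $|D|=|P|=1$ and put $Y_\tau=\{\xi\in\R^2:V_D(\xi)\ge\tau\}$. By
\eqref{dilate}, $tY_\tau\subset Y_{\tau/t^2}$ for $t\ge1$, so $\tau|Y_\tau|$
is nonincreasing. Together with Lemma~\ref{l:count}, this gives
$\tau|Y_\tau|\le\tau|Y_{\tau/2}\setminus Y_\tau|\lesssim\mathcal C_D(\tau)$.
For $9\tau\le\tau'\le1$, \eqref{converse} now yields
$\mathcal C_D(\tau')\lesssim\tau'|Y_{\tau'/9}|\lesssim\mathcal C_D(\tau)$.
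Hence
\begin{equation}\label{growth}
 W_D(t\tau)\lesssim t\,W_D(\tau),\qquad t\ge9,\quad0<\tau\le1,
\end{equation}
the case $t\tau>1$ being trivial.

Suppose that an interior point $(y,z)$ of $D\times P$ lies in a cap
$C_{(\xi,\zeta)}$ of volume at most $\tau$. Then $y\in C_\xi\subset D$ and
$z\in C_\zeta\subset P$. The cap contains $C_{2\xi}\times C_{2\zeta}$, so
$V_D(\xi)V_P(\zeta)\le2^d\tau$. Every neighbour of $\zeta$ lies in
$3(P-z)^\circ$. Thus Lemma~\ref{l:near}, which is also valid in dimension one,
gives $s_P(z)\gtrsim1/V_P(\zeta)\ge1$. It follows that $y$ lies in the wet
part of $D$ at level $Cs_P(z)\tau$, where we may assume $Cs_P\ge9$. For every
$\beta\in(0,1)$ the function $s_P^\beta$ is integrable, as shown in the proof
of Proposition~\ref{p:special}. By \eqref{growth},
\[
 W_{D\times P}(\tau)\le\int_P\min\{1,C's_P(z)W_D(\tau)\}\,dz
 \lesssim W_D(\tau)^\beta\le\tau^{\beta-1}W_D(\tau).
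\]
Conversely $W_D\le W_{D\times P}$, since the product of a cap of $D$ with $P$
is a cap of the same volume. Letting $\beta\uparrow1$, we obtain
$\mathcal C_{D\times P}(\tau)=\tau^{-o(1)}\mathcal C_D(\tau)$, which
proves~(3).
\end{proof}

\end{document}
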